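\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage,enumerate}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\hd}{\hat d}
\newcommand{\eps}{\varepsilon}

\title{Reconstructing a phylogenetic tree from a given minimum spanning tree with an asymptotically optimal number of distance look-ups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\citet{KL17} showed that, for exact tree-additive distances, a minimum spanning tree (MST) with suitably broken ties is a contraction of the phylogenetic tree, and argued that MSTs with few leaves are the most useful ones. When distances are estimated, ties are broken by noise and the contraction property can fail. We determine what an arbitrary MST reveals about the phylogenetic tree. A spanning tree can occur as an MST for a leaf-labeled topology if and only if every split has a side that is connected in the spanning tree. For \emph{every} spanning tree with $n$ vertices and $L$ leaves that is given as the MST, $\Theta(n+L\log L)$ entries of the distance matrix are sufficient, and in the worst case necessary, for reconstructing a binary phylogenetic tree. For maximum degree $\Delta\le L$ the bound is $\Theta(n+\Delta L\log_\Delta L)$. The cost of computing the MST is not counted. If $f$ is a known lower bound on the edge lengths, our algorithm tolerates errors below $f/4$, or below any fixed fraction of $f$ smaller than $1/2$ for binary trees. It needs this accuracy only for distances up to a constant multiple of the longest MST edge.
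\end{abstract}

\section{Introduction}
Distance-based methods infer a phylogenetic tree from estimated distances between $n$ taxa. The method CLGrouping of \citet{Choi11} first computes a minimum spanning tree (MST) of the taxa, and then solves a small reconstruction problem around each internal vertex of the MST. These problems can be solved in parallel \citep{Huang14}. The approach relies on the MST being a contraction of the phylogenetic tree. \citet{KL17} observed that this can fail in the presence of ties. For exact distances they restored the property by ranking the vertices, and they proposed selecting a vertex-ranked MST with as few leaves as possible.

Two questions remain. An MST of estimated distances is typically unique, so there is nothing to select, and it need not be a contraction. How is such an MST related to the phylogenetic tree? And does its number of leaves matter only to CLGrouping, or does it measure the difficulty of the reconstruction problem itself?

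We answer the first question with a characterization. A spanning tree $M$ is an MST for some choice of edge lengths on a leaf-labeled topology if and only if each split has a side that is connected in $M$. Errors below half the shortest edge length create no further possibilities (Theorem~\ref{thm:char}).

Our main result answers the second question. Fix any tree $M$ with $n$ vertices and $L$ leaves. Once $M$ is given as the MST, the worst-case number of distances that must be read to reconstruct a binary phylogenetic tree is
\[
\Theta(n+L\log L).
\]
Thus, up to a constant factor, no feature of the shape of $M$ matters other than $L$. For phylogenetic trees of maximum degree $\Delta$, the second term becomes $\Delta L\log_\Delta L$, or $L^2$ if $L\le\Delta$. The lower bound holds for randomized algorithms and exact distances (Theorem~\ref{thm:lower}). The upper bound is attained by a deterministic algorithm that also handles labeled internal vertices (Theorem~\ref{thm:main}). Given a lower bound $f$ on the edge lengths, it requires errors below $f/4$, or below $\theta f$ with fixed $\theta<1/2$ for binary trees, and it requires this only of short distances. Like CLGrouping, it works on independent vertex groups of linear total size (Theorem~\ref{thm:groups}). For binary trees and errors below $f/3$, a randomized variant reads its distances in $O(\log n)$ parallel rounds (Theorem~\ref{thm:parallel}).

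Without an MST, $\Theta(\Delta n\log_\Delta n)$ exact distances are needed \citep{Hein89,King03,Bastide23}. This corresponds to the case in which $M$ is a star. If only short distances are reliable, as with sequences of polylogarithmic length, then almost $n^2$ are needed \citep{King03}. Our result shows that, for bounded degree, finding the MST is the only step that has to pay this price. Earlier methods that rely on short distances include disk-covering \citep{Huson99}, from which we take the idea of merging trees on overlapping groups of small diameter, and the quadratic-time algorithm of \citet{Zhang19}, which inserts taxa along an MST.

The closest structural work is by \citet{Leclerc95}. He used the monotonicity of exact additive distances along MST paths to show that they are determined by $2n-3$ entries that include the MST. These entries are selected from the full matrix. \citet{Yushmanov84} showed that $2n-3$ entries suffice if a circular order of the taxa is known. For exact clock-like distances the weighted MST determines the tree, which can be built in time $O(n\log L)$ \citep{Dean13}.

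\section{Terminology}
Let $X$ be a set of $n\ge4$ taxa. A phylogenetic tree has one labeled vertex for each taxon, and hidden vertices of degree at least three. Every edge has length at least $f>0$, and $d(u,v)$ is the length of the path between $u$ and $v$. The tree is \emph{binary} if all labeled vertices are leaves and all hidden vertices have degree three. We replace each labeled internal vertex by a hidden vertex from which the taxon hangs by an edge of length zero. The resulting leaf-labeled tree is called $T$, and $\Delta\ge3$ is an upper bound on its degrees. Our algorithm undoes this replacement in its last step.

Removing an edge of $T$ divides $X$ into the two \emph{sides} of a \emph{split}. For $S\subseteq X$, let $T[S]$ be the smallest subtree of $T$ that contains $S$. An \emph{arc} of $T[S]$ is a maximal path whose inner vertices have degree two in $T[S]$. The \emph{topology} of $T[S]$ is the unweighted tree that has one edge for each arc.

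Let $\lambda$ be the largest edge weight in an MST of the true distances on $X$. Note that $\lambda\ge f$. We use the standard model in which only short distances are estimated well \citep{King03,Mossel07}.

\begin{definition}\label{def:acc}
Fix $\theta\in[1/4,1/2]$. Put $\eps=\theta f$, $\kappa=1-2\theta$ and $R=33\lambda/\kappa$, with $R=\infty$ if $\theta=1/2$. A symmetric matrix $\hd$ is \emph{accurate} if $|\hd(x,y)-d(x,y)|<\eps$ whenever $\min\{d(x,y),\hd(x,y)\}\le R$.
\end{definition}

Unless stated otherwise, $\hd$ is accurate, $M$ is an arbitrary MST of $\hd$, and $L$ is the number of leaves of $M$. We speak of $M$-paths and $T$-paths. A set of taxa is \emph{connected} if it induces a connected subgraph of $M$. The intersection of two connected sets is connected. We use the \emph{cycle property}: a spanning tree is an MST if and only if, for all $x$ and $y$, no edge on its path between $x$ and $y$ is heavier than $\{x,y\}$.

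A \emph{look-up} reads one entry of $\hd$ in unit time. An algorithm receives the edges of $M$ for free, and reading their weights counts as look-ups. We write
\[
\varphi(L)=\begin{cases}L^2&\text{if }L\le\Delta,\\ \Delta L\log_\Delta L&\text{if }L>\Delta.\end{cases}
\]
The ratio $\varphi(L)/L$ is nondecreasing. All constants in asymptotic notation are absolute.

\section{The topological correspondence that is shared by all MSTs}
Consider the clock-like tree $(((a,b),c),e)$. After an arbitrarily small decrease of $d(a,c)$ and $d(b,e)$, the path $c,a,b,e$ is the unique MST. Its middle edge separates $a$ from $b$, and it is not a contraction of the tree. A weaker correspondence does survive. We first bound the edges of $M$.

\begin{lemma}\label{lem:w}
Let $w$ be twice the largest weight of an edge of $M$. Then $\lambda<w<3\lambda$, and $d(a,b)<w$ for every edge $\{a,b\}$ of $M$.
\end{lemma}
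\begin{proof}
An MST minimizes the largest edge weight. The edges of an MST of $d$ have estimated weights below $\lambda+\eps$, so $w/2<\lambda+\eps\le3\lambda/2$. Hence the error bound applies to all edges of $M$. One of them has true length at least $\lambda$, so $w/2>\lambda-\eps\ge\lambda/2\ge\eps$. Each of them has true length below $w/2+\eps<w$.
\end{proof}

\begin{lemma}\label{lem:side}
Let $\{s,t\}$ be an edge of $T$ of length $\ell$, with side $A$ at $s$ and side $B$ at $t$. Put $\alpha=\min_{a\in A}d(s,a)$ and $\beta=\min_{b\in B}d(t,b)$.
\begin{enumerate}[(i)]
\item If $B$ is not connected, then $\beta>\alpha+\ell-2\eps$.
\item At least one of $A$ and $B$ is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$. Let $b_0\in B$ attain $\beta$. The $M$-path from some vertex of $B$ to $b_0$ leaves $B$, say along the edge from $b\in B$ to $a\in A$. This edge lies on the $M$-path from $b$ to $b_0$, so $\hd(a,b)\le\hd(b,b_0)$. Since $d(b,b_0)\le2d(t,b)\le2d(a,b)<6\lambda$, the error bound applies to both entries. Therefore
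\[
\alpha+\ell+d(t,b)-\eps<\hd(a,b)\le\hd(b,b_0)<d(t,b)+\beta+\eps .
\]

$(ii)$. A pendant edge has a side with a single taxon. For any other edge, $\ell\ge f\ge2\eps$. If neither side were connected, then $(i)$ would give both $\beta>\alpha$ and $\alpha>\beta$.
\end{proof}

The next theorem shows that nothing more can be deduced from the shape of $M$.

\begin{thm}\label{thm:char}
For a leaf-labeled topology on $X$ and any spanning tree $M$ on $X$, the following are equivalent.
\begin{enumerate}[(i)]
\item For some positive edge lengths, $M$ is an MST of $d$.
\item For some positive edge lengths, $M$ is an MST of a matrix whose entries differ from those of $d$ by less than half the shortest edge length.
\item Every split has a side that is connected in $M$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly $(i)$ implies $(ii)$, and $(ii)$ implies $(iii)$ by Lemma~\ref{lem:side} with $\theta=1/2$.

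Assume $(iii)$. If an edge of the topology has a disconnected side, direct it towards that side. Leave the other edges undirected. Let $h(u)$ be the largest number of edges on a directed path that ends at $u$. No edge is directed into a leaf, so $h$ vanishes on $X$. Give an edge directed from $u$ to $v$ the length $h(v)-h(u)\ge1$, and give an undirected edge $\{u,v\}$ the length $1+|h(u)-h(v)|$. In the resulting tree $T$,
\begin{equation}\label{eq:h}
d(x,u)\ge h(u)\quad\text{for every taxon $x$ and every vertex $u$.}
\end{equation}

Let $\{a,b\}$ be an edge of $M$, and follow the $T$-path from $a$ to $b$. Suppose that an edge whose side containing $b$ is connected precedes another edge whose side containing $a$ is connected. Take a taxon $z$ that branches off between these edges. Then the $M$-path from $z$ to $b$ avoids $a$, and the $M$-path from $z$ to $a$ avoids $b$. This is impossible, because $a$ and $b$ are adjacent in $M$. Hence the $T$-path consists of edges directed towards $b$, then at most one undirected edge, and then edges directed towards $a$.

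Let $x$ and $y$ be taxa whose $M$-path contains $\{a,b\}$. By the cycle property it suffices to show that $d(x,y)\ge d(a,b)$.

Suppose first that the $T$-path from $a$ to $b$ has an undirected edge $\{s,t\}$, of length $\ell$. Both of its sides are connected, so they are the two components of $M$ without the edge $\{a,b\}$. Thus $x$ and $y$ lie on opposite sides, and \eqref{eq:h} gives $d(x,y)\ge h(s)+\ell+h(t)=d(a,b)$.

Otherwise, the two directed parts meet at a hidden vertex $u$, and $d(a,b)=2h(u)$. Let $v$ be the vertex closest to $u$ on the $T$-path between $x$ and $y$. Consider any edge between $u$ and $v$. It has $x$ and $y$ on the side of $v$, and at least one of $a$ and $b$ on the side of $u$. The $M$-path from $x$ to $y$ visits both $a$ and $b$, so the side of $v$ is disconnected and the edge is directed towards $v$. Hence $h(v)\ge h(u)$, and \eqref{eq:h} gives $d(x,y)\ge2h(v)\ge d(a,b)$.
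\end{proof}

\section{Selecting vertex groups that can be processed independently}
In this section $\theta<1/2$. Put $\rho=w/(2\kappa)$, which can be computed from the weights of $M$. By Lemma~\ref{lem:w},
\[
2\eps<w\le\rho\quad\text{and}\quad22\rho<R.
\]
We show that an $M$-path stays close to the $T$-path between its ends. This allows us to cut $M$ into pieces that interact only near the cuts.

\begin{lemma}\label{lem:close}
\leavevmode
\begin{enumerate}[(i)]
\item If $c$ lies on the $M$-path between $x$ and $y$, then $c$ is at distance less than $\rho$ from the $T$-path between $x$ and $y$.
\item Let $Y,Z\subseteq X$, and let $c\in Y\cap Z$ lie on the $M$-path between every $y\in Y$ and every $z\in Z$. Then every vertex of $T[Y]\cap T[Z]$ is at distance less than $\rho$ from $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$. We may assume that $c\notin\{x,y\}$. Let $c=u_0,u_1,\dots,u_j$ be the path in $T$ from $c$ to the $T$-path between $x$ and $y$. Let $\nu(u)$ be the distance from $u$ to a closest taxon. Consider the edge $\{u_{i-1},u_i\}$, of length $\ell_i$. Its side at $u_i$ contains $x$ and $y$ but not $c$, and so it is disconnected. If $\ell_i\ge f$ then, in the notation of Lemma~\ref{lem:side},
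\[
\nu(u_i)=\min\{\alpha+\ell_i,\beta\}\ge\alpha+\ell_i-2\eps\ge\nu(u_{i-1})+\kappa\ell_i .
\]
The resulting inequality also holds if $\ell_i=0$. Summing over $i$ gives $\kappa\,d(c,u_j)\le\nu(u_j)$. The hidden vertex $u_j$ lies on the $T$-path between the ends of some edge of $M$, so $\nu(u_j)<w/2$.

$(ii)$. A vertex of $T[Y]\cap T[Z]$ lies on the $T$-paths from $c$ to some $y\in Y$ and to some $z\in Z$. It is therefore no farther from $c$ than the $T$-path between $y$ and $z$ is. Apply $(i)$.
\end{proof}

\begin{definition}\label{def:groups}
Root $M$ at any vertex, and make the root a \emph{center}. Visit the other vertices from the top down. Let $c(v)$ be the closest proper ancestor of $v$ that is a center. If $v$ is not a leaf and $\hd(c(v),v)>4\rho$, then $v$ becomes a center, and is called a \emph{child center} of $c(v)$. The \emph{block} of a center $c$ is $B_c=\{c\}\cup\{v:c(v)=c\}$. The \emph{group} $G_c$ is the union of $B_c$ and the blocks of the child centers of $c$.
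\end{definition}

\begin{thm}\label{thm:groups}
Let $\hd$ be accurate with $\theta<1/2$. The groups can be computed from $M$ with $O(n)$ look-ups and time, and they have the following properties.
\begin{enumerate}[(i)]
\item Each group is connected, and each taxon lies in at most three groups. For each taxon, some group contains the taxon and all of its neighbors in $M$.
\item Within each group, all entries of $\hd$ have errors below $\eps$.
\item The topology of $T$ can be computed from the topologies of the trees $T[G_c]$ in time $O(n)$, without look-ups.
\end{enumerate}
\end{thm}
\begin{proof}
The cost is clear from the definition.

$(i)$. Blocks are connected, and the block of a child center of $c$ meets $B_c$. A vertex $v$ other than the root can lie only in the groups of $v$, $c(v)$ and $c(c(v))$, and its neighbors lie in $G_{c(v)}$. The root lies only in its own group, which contains its neighbors.

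$(ii)$. The parent $p$ of a vertex $v\in B_c\setminus\{c\}$ is either $c$ or satisfies $\hd(c,p)\le4\rho$. Thus $d(c,v)<4\rho+\eps+w<5.5\rho$. Every vertex of $G_c$ is then within $11\rho$ of $c$, so $G_c$ has diameter below $R$.

$(iii)$. By accuracy,
\begin{equation}\label{eq:sep}
d(c,c')>3\rho\quad\text{for every child center $c'$ of $c$.}
\end{equation}
Start with the group of the root, and process the other centers from the top down. Let $S$ be the union of the groups processed so far, and let $c$ be the next center. Then $B_c\subseteq S$, and every descendant of $c$ in $S$ belongs to $B_c$. Put $U=(S\setminus B_c)\cup\{c\}$. We have
\[
T[S]=T[B_c]\cup T[U]\quad\text{and}\quad T[G_c]=T[B_c]\cup\bigcup_{c'}T[B_{c'}],
\]
where $c'$ ranges over the child centers of $c$.

Both trees arise from $T[B_c]$ by attaching subtrees. By Lemma~\ref{lem:close}$(ii)$, the subtrees of $T[S]$ are attached within distance $\rho$ of $c$, and those of $T[G_c]$ are attached within distance $\rho$ of a child center. Since $B_c$ is connected, each arc of $T[B_c]$ lies on the $T$-path between the ends of an edge of $M$, and so it has length below $w\le\rho$. By \eqref{eq:sep}, no arc, including its ends, carries attachments of both kinds. The topology of $T[S\cup G_c]$ is therefore obtained by copying the attachments of $T[G_c]$ onto the corresponding arcs in $T[S]$.

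It remains to bound the time. An arc that receives new attachments is disjoint from $T[U]$, again by \eqref{eq:sep}. So it is an edge of the topology of the parent center's group, and that edge was copied into the current tree and has not changed since. We keep a pointer to the copy. We find the edge by restricting the topologies of the two groups to $B_c$ and matching the restrictions. With lowest common ancestor queries \citep{Harel84}, all restrictions take time linear in the total size of the groups, which is at most $3n$.
\end{proof}

Any reconstruction method that tolerates errors below $\eps$ can be applied to the groups. For binary trees, neighbor joining is such a method \citep{Atteson99}. A group can be large, however, and we next develop a method whose cost depends on its number of leaves.

\section{Relating the leaves of the MST to the clades of the tree}\label{sec:leaves}
Fix a connected set $Y$ of at least three taxa within which all errors are below $\eps$. Let $M_Y$ be the subtree of $M$ induced by $Y$, and let $\Lambda$ be its set of leaves. Choose $r\in\Lambda$, and root $M_Y$ and $T[Y]$ at $r$. For a vertex $u$ of degree at least three in $T[Y]$, the \emph{clade} $C_u$ is the set of taxa of $Y$ that descend from $u$.

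\begin{definition}\label{def:H}
List $\Lambda\setminus\{r\}$ in the order of a depth-first traversal of $T[\Lambda]$ from $r$. The graph $H$ on $Y\setminus\{r\}$ consists of the edges of $M_Y-r$ and the pairs that are consecutive in this list.
\end{definition}

Only the topology on the leaves of $M_Y$ is needed to construct $H$. Nevertheless, $H$ connects every clade of the whole of $T[Y]$.

\begin{lemma}\label{lem:H}
Every clade induces a connected subgraph of $H$.
\end{lemma}
\begin{proof}
Let $C$ be a clade. Intersecting the sides of a split with $Y$, we see from Lemma~\ref{lem:side}$(ii)$ that $C$ or $Y\setminus C$ is connected in $M_Y$. In the first case we are done. In the second case, the connected set $Y\setminus C$ contains the root of $M_Y$, so $C$ contains all descendants in $M_Y$ of its members. Each member of $C$ is thus joined to a vertex of $\Lambda\cap C$ by an $M$-path inside $C$. The vertices of $\Lambda\cap C$ are consecutive in the depth-first list, and hence they are joined to each other inside $C$.
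\end{proof}

We weight each edge $\{x,y\}$ of $H$ by
\[
\hat g(x,y)=\tfrac12\bigl(\hd(r,x)+\hd(r,y)-\hd(x,y)\bigr).
\]
This is the classical estimate of the distance from $r$ to the lowest common ancestor of $x$ and $y$; see \citet{Gronau07} for its use in clustering. Its error is below $3\eps/2$. Let $H_\tau$ be the spanning subgraph of $H$ formed by the edges of weight at least $\tau$. Let $x_1,x_2,\dots$ be the order in which Prim's algorithm for a \emph{maximum} spanning tree visits the vertices of $H$.

\begin{lemma}\label{lem:order}
\leavevmode
\begin{enumerate}[(i)]
\item If $\theta\le1/3$, then every clade is a component of some $H_\tau$, and is an interval of the order.
\item If $T$ is binary, then every clade is a union of at most two intervals of the order.
\end{enumerate}
\end{lemma}
\begin{proof}
Prim's algorithm selects an edge of weight below $\tau$ only when no edge of $H_\tau$ leaves the visited set. It therefore completes each component of $H_\tau$ before it enters another one, and each component is an interval.

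For a clade $C_u$, put $\tau=d(r,u)-f+3\eps/2$. If an edge of $H$ leaves $C_u$, then the lowest common ancestor of its ends is at distance at most $d(r,u)-f$ from $r$, so the edge has weight below $\tau$. Thus $C_u$ is a union of components of $H_\tau$.

$(i)$. Edges inside $C_u$ have weight above $d(r,u)-3\eps/2\ge\tau$. By Lemma~\ref{lem:H}, $C_u$ is a single component.

$(ii)$. Each of the two children of $u$ in the topology is a taxon or has a clade. Edges inside such a clade have weight above $d(r,u)+f-3\eps/2\ge\tau$. By Lemma~\ref{lem:H}, the taxa below each child lie in a single component.
\end{proof}

\section{Constructing the phylogenetic tree from an MST}
We consider two settings.
\begin{itemize}
\item[(G)] The phylogenetic tree is arbitrary, $\theta=1/4$, and $f$ is known.
\item[(B)] The phylogenetic tree is binary, and $\theta\in[1/4,1/2]$ is known. The value of $f$ is not needed.
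\end{itemize}

\subsection{Quartet tests and insertion}\label{ss:insert}
A \emph{quartet test} on $a,b,c,e\in Y$ computes the sum $\hd(a,b)+\hd(c,e)$ and the sums of the other two pairings. In setting (B) it returns the pairing with the smallest sum. In setting (G) it does so if that sum is smaller than both others by more than $f$, and otherwise it returns the star. For the true distances, the three sums are equal for a star, and otherwise the correct one is smallest by at least $2f$. A difference of two sums has error below $4\eps$, so the test is correct in both settings.

A quartet test that includes $r$ gives the rooted topology of the other three taxa. \citet{Brodal01} showed that a rooted tree with $m$ leaves and at most $k\ge2$ children per vertex can be constructed deterministically from such triplet topologies in time $O(km\log_km)$. Hence the topology of $T[\Lambda]$ can be found with $O(\varphi(|\Lambda|))$ look-ups and time.

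\begin{lemma}\label{lem:insert}
In both settings, given the order $x_1,x_2,\dots$, the topology of $T[Y]$ can be constructed with $O(|Y|)$ look-ups and time.
\end{lemma}
\begin{proof}
Start with the edge $\{r,x_1\}$, and store one descendant taxon at each vertex below $r$. To insert $x=x_{i+1}$, walk through the current tree from $x_i$. At a hidden vertex $u$, perform the quartet test on $x$, $r$, and the taxa stored at two children of $u$. If the walk came from a child, use that child as one of the two. If the test returns the star, attach $x$ to $u$. Otherwise, consider the edge from $u$ towards the taxon that is paired with $x$. If the walk arrived by this edge, or if the edge leads to a taxon, subdivide it and attach $x$ there. If not, walk along it.

Let $z$ be the vertex of $T$ at which $x$ joins $T[\{r,x_1,\dots,x_i\}]$. In setting (B) the test has a taxon in each of the three directions at $u$, so it points towards $z$. In setting (G) the clade $C_z$ contains $x$ and an earlier taxon. By Lemma~\ref{lem:order}$(i)$ it also contains $x_i$. Thus $z$ lies on the path from $x_i$ to $r$, and the test decides whether $z$ is below $u$, equal to $u$, or above $u$. In both settings $x$ is inserted correctly.

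Every vertex at which a test is made, except possibly the last one, lies on the path between $x_i$ and $x_{i+1}$ in the topology of $T[Y]$. By Lemma~\ref{lem:order}, each edge of this topology lies on at most four such paths. The total number of tests is therefore $O(|Y|)$.
\end{proof}

\subsection{The algorithm and its complexity}

\begin{algorithm}[H]
\caption{TreeFromMST}\label{algo}
\KwIn{An MST $M$ of $\hd$, and access to the entries of $\hd$}
Compute the groups of Definition~\ref{def:groups}; if $\theta=1/2$, use the single group $X$\;
\For{each group $Y$ with at least three taxa, independently}{
Construct the topology of $T[\Lambda]$, where $\Lambda$ is the set of leaves of $M_Y$\;\label{l:leaves}
Construct $H$ and look up its weights $\hat g$\;
Order $Y\setminus\{r\}$ by Prim's algorithm\;\label{l:prim}
Construct the topology of $T[Y]$ as in Lemma~\ref{lem:insert}\;
}
Merge the topologies as in Theorem~\ref{thm:groups}$(iii)$\;\label{l:merge}
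In setting (G), identify the pendant edges of length zero and contract them\;\label{l:zero}
\end{algorithm}

\begin{thm}\label{thm:main}
In settings (G) and (B), let $\hd$ be accurate, and let $M$ be any MST of $\hd$, with $L$ leaves. Algorithm~\ref{algo} returns the topology of the phylogenetic tree, including its labeled internal vertices. It makes $O(n+\varphi(L))$ look-ups and takes time $O(n\log L+\varphi(L))$.
\end{thm}
\begin{proof}
\emph{Correctness.} By Theorem~\ref{thm:groups} and Lemma~\ref{lem:insert}, line~\ref{l:merge} produces the topology of $T$. For line~\ref{l:zero}, suppose that $x$ hangs from $u$ by an edge of length zero. If $a,b\ne x$ lie in different components of $T-u$, then $d(a,b)=d(a,x)+d(x,b)$, and both terms are at least $f$. If $\{a,b\}$ were an edge of $M$, then it would be the strictly heaviest edge of this triangle under $\hd$, which is impossible. Hence $x$ has a neighbor in $M$ in each of the other components of $T-u$.

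Now let $x$ be any taxon, and take a group $Y$ that contains $x$ and its neighbors in $M$. The arc of $T[Y]$ at $x$ has length zero if the pendant edge of $x$ does, and otherwise it has length at least $f$. If $|Y|=2$, then the second case holds. If $|Y|\ge3$, choose taxa $y$ and $z$ in two other branches at the hidden end of this arc. Then $\frac12(\hd(x,y)+\hd(x,z)-\hd(y,z))$ estimates the length of the arc with error below $3f/8$, and a comparison with $f/2$ separates the two cases.

\emph{Look-ups.} All steps except line~\ref{l:leaves} make $O(n)$ look-ups in total. Let $L_Y\le L$ be the number of leaves of $M_Y$. A tree with at least two vertices has $2+\sum_v\max\{\deg v-2,0\}$ leaves. Each taxon lies in at most three groups, so $\sum_Y(L_Y-2)\le3L$. A group with $L_Y=2$ costs $O(1)$ in line~\ref{l:leaves}. For the other groups $L_Y\le3(L_Y-2)$, and thus
\[
\sum_{Y:\,L_Y\ge3}\varphi(L_Y)\le\frac{\varphi(L)}{L}\sum_{Y:\,L_Y\ge3}L_Y\le9\varphi(L).
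\]

\emph{Time.} The same bounds apply to the time of all steps except line~\ref{l:prim}. The set visited by Prim's algorithm is connected in $H$, so the number of edges that leave it is at most $2+\sum_v\max\{\deg_Hv-2,0\}=O(L)$. A heap of these edges supports each operation in time $O(\log L)$, and line~\ref{l:prim} takes total time $O(n\log L)$.
\end{proof}

The constants $1/4$ and $1/2$ cannot be increased for any algorithm; the second limit is due to \citet{Atteson99}. Indeed, the distances of a binary quartet tree with all edges of length $f$ differ by $f/2$ from those of a star with edges of length $5f/4$. They differ by at most $f$ from those of a relabeled copy of the quartet tree. In each case the average of the two matrices is ambiguous.

\subsection{Sequence length}
Consider $s$ independent sites under the two-state symmetric model, in which the states of $x$ and $y$ have correlation $e^{-d(x,y)}$. Let $\hd$ be the negative logarithm of the empirical correlation, or $\infty$ if the latter is not positive. Let $\theta<1/2$. If all empirical correlations have errors below $t=e^{-R}(1-e^{-\eps})$, then $\hd$ is accurate. By Hoeffding's inequality this holds with probability at least $1-\delta$ once $s\ge2t^{-2}\ln(n^2/\delta)$.

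Each hidden vertex is within $\log_2n$ edges of a taxon. So if all edge lengths are at most $g$, then $\lambda\le g(2\log_2n+1)$. For fixed $f$, $g$ and $\theta$, sequences of polynomial length therefore suffice; that is, the method is fast converging \citep{Erdos99}. We have not optimized the constant in $R$, and the resulting exponent is larger than that of known quadratic-time methods.

\subsection{Performing the look-ups in parallel}
A \emph{round} is a batch of look-ups that depends only on the results of earlier rounds.

\begin{thm}\label{thm:parallel}
There is a constant $C$ with the following property. Let $T$ be binary, and let $\hd$ satisfy Definition~\ref{def:acc} with $\theta=1/3$ and with $C\lambda$ in place of $R$. Given any MST of $\hd$ with $L$ leaves, a randomized algorithm constructs the topology of $T$ with $O(n+L\log L)$ expected look-ups. With probability at least $1-1/n$ it uses $O(\log n)$ rounds.
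\end{thm}
\begin{proof}
The first round reads the weights of $M$ and determines $\rho=O(\lambda)$. We then select the centers by a modified rule. Root $M$. Cut it at the root, at all vertices of degree at least three, and at further vertices, into $O(L+n/\log n)$ paths of $O(\log n)$ edges each. Call these paths \emph{segments}. Call a pair \emph{long} if it is looked up in one of the following two steps and its entry exceeds $6\rho$.
\begin{enumerate}[(a)]
\item Scan all segments simultaneously from the top down. In each segment keep an \emph{anchor}, which is initially its top vertex. Look up the distance from the anchor to each new vertex $v$, and make $v$ the anchor if this pair is long.
\item For each end $v$ of a segment and each $j\ge0$, look up the distance from $v$ to the segment end that lies $2^j$ segments above $v$, if there is one.
\end{enumerate}
This takes $O(\log n)$ rounds and $O(n+L\log n)=O(n+L\log L)$ look-ups. In Definition~\ref{def:groups}, let a non-leaf $v$ become a center if the $M$-path from $c(v)$ to $v$ contains both vertices of a long pair.

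By Lemma~\ref{lem:close}$(i)$, two vertices on the $M$-path between $x$ and $y$ are at distance less than $d(x,y)+2\rho$. A long pair has true distance above $5\rho$, so \eqref{eq:sep} holds. Conversely, suppose that the path from $c(v)$ to $v$ contains no long pair. It consists of a run of whole segments and at most two parts of segments. The run is covered by the $M$-paths of two pairs from (b) that lie in the run, so it has diameter $O(\rho)$. Each part contains at most one anchor of its segment, and every vertex of a segment is within $7\rho$ of the last anchor at or above it. So each part also has diameter $O(\rho)$, and $d(c(v),v)=O(\rho)$. The groups thus have diameter $O(\lambda)$, and for large $C$ the proof of Theorem~\ref{thm:groups} applies to them.

\citet[Theorem~6]{Afshar20} give a randomized algorithm that reconstructs a rooted binary tree with $m$ leaves from triplet topologies. With probability at least $1-1/m$ it finishes within $O(\log m)$ rounds and $O(m\log m)$ triplets. We use it for line~\ref{l:leaves} in all groups simultaneously, and restart it whenever it exceeds these bounds. (Nothing is needed if $m\le2$.) The expected number of attempts in a group is at most two. With probability at least $1-n^{-2}$, at most $\lceil2\log n/\log m\rceil$ attempts are made, and these take $O(\log n)$ rounds. There are at most $n$ groups.

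One further round provides all weights $\hat g$. In each group, the components of the graphs $H_\tau$ form a laminar family. By Lemma~\ref{lem:order}$(i)$ this family contains all clades. The clades and singletons of a binary tree form a maximal laminar family, so the two families coincide and the topology of $T[Y]$ is known. Merging needs no look-ups, and the look-ups add up as in Theorem~\ref{thm:main}.
\end{proof}

\section{Computational complexity of the reconstruction problem}
We now show that the number of look-ups of Algorithm~\ref{algo} is optimal, up to a constant factor, for each individual spanning tree. Hiding taxa in a complete $k$-ary tree, and counting the failed comparisons between the digits of their addresses, follows \citet{Bastide23}; see also \citet{King03}. We show that such instances exist for every $M$, and give a short count that covers all $\Delta$ and $L$.

\begin{thm}\label{thm:lower}
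Let $M$ be any tree on $X$, with $L$ leaves, and let $\Delta\ge3$. Consider the leaf-labeled trees with degrees at most $\Delta$ and edge lengths at least one for which $M$ is an MST of $d$. Suppose that a randomized algorithm makes at most $q$ look-ups of exact distances, and returns the topology of each such tree with probability at least $1/2$. Then $q=\Omega(n+\varphi(L))$.
\end{thm}
\begin{proof}
We construct two finite families of inputs. For each family we can fix the random choices so that the resulting deterministic algorithm is correct on at least half of the family. We use the following standard fact. Give the edges of a tree distinct positive even weights, and define the distance between two vertices as the largest weight on their path. These distances are additive in a rooted binary clock-like tree with edge lengths at least one, and the original tree is an MST.

\emph{The bound $\Omega(n)$.} Partition the edges of $M$ into $t=\lfloor(n-1)/2\rfloor$ pairs of adjacent edges and at most one further edge. To do so, root $M$ and repeatedly remove the edge of a deepest leaf, together with the edge of a sibling or, if there is none, the edge above its parent. Give the further edge weight $2$. Give the $i$th pair the weights $4i$ and $4i+2$, in an order that is selected by a bit. The fact above yields $2^t$ inputs.

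The distance $d(x,y)$ depends only on the bit of the highest-numbered pair that meets the $M$-path between $x$ and $y$. So each look-up has at most two possible results. The $i$th pair joins three components of the lighter edges, and its bit decides which two are joined first. For $i<t$ some taxon lies outside these components, so the unrooted topology determines this bit. Thus there are at most $2^q$ outputs, each of which is correct for at most two inputs. It follows that $q\ge t-2$.

\emph{The bound $\Omega(\varphi(L))$.} We may assume that $L\ge4$. Put
\[
k=\min\{\Delta-1,\lfloor L/2\rfloor\},\qquad h=\lfloor\log_k(L/2)\rfloor,\qquad K=L-k^h\ge L/2 .
\]
Let $I$ be the set of internal vertices of $M$. Apply the fact above to the subtree of $M$ on $I$. Join the root of the resulting clock-like tree, which is a single taxon if $|I|=1$, to the root of a complete $k$-ary tree of height $h$. The new edges have length one. Identify the tips of the $k$-ary tree with the \emph{addresses} in $\{1,\dots,k\}^h$, and extend each tip by a path of $K+1$ unit edges.

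The leaves of $M$ are attached by pendant edges of a common length $P$. Attach $k^h$ fixed leaves to the ends of the paths, one to each. Number the other leaves $1,\dots,K$, and give each of them an arbitrary address. Attach leaf $j$ to the $j$th new vertex on the path of its address. Finally, suppress all hidden vertices of degree two. With $m=Kh$, this gives $k^m$ distinct topologies with degrees at most $\Delta$.

Each leaf of $M$ is equidistant from all taxa in $I$. For large $P$, distances within $I$ are smaller than distances between $I$ and the leaves of $M$, and these are smaller than distances between two leaves of $M$. By the cycle property, $M$ is an MST for every choice of addresses.

A distance that involves $I$ does not depend on the addresses. The distance between two given leaves of $M$ depends only on the length of the common prefix of their addresses. We simulate such a look-up by comparing digits from left to right up to the first mismatch. We skip a comparison if equality follows from the equalities found so far, and otherwise we record its result as ``equal'' or ``unequal''. Each recorded ``equal'' merges two classes among the $m$ unknown digits and the $k$ constants. Distinct constants are never merged, so this happens at most $m$ times. The result ``unequal'' is recorded at most $q$ times.

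The record determines the run of the algorithm, and the complete records form a prefix-free set. Put $p=3/(2k)\le3/4$. A random string whose symbols are independently ``equal'' with probability $p$ begins with a given record with probability at least $p^m(1-p)^q$. These events are disjoint, and at least $k^m/2$ records are needed. Since $1-p\ge e^{-2p}$,
\[
\frac{k^m}{2}\le p^{-m}(1-p)^{-q}\le\Bigl(\frac{2k}{3}\Bigr)^me^{3q/k}.
\]
Hence $q\ge\frac k3(m\ln\frac32-\ln2)$, which is $\Omega(km)$ because $m\ge2$. Let $D=\min\{\Delta,L\}$. Then $k\ge D/3$ and $h\ge\frac14\log_DL$, so $km=\Omega(DL\log_DL)=\Omega(\varphi(L))$.
\end{proof}

Ties are not essential to this bound. Subtracting a small constant from the entries of the edges of $M$ makes $M$ the unique MST of an accurate matrix, and reveals nothing new.

Finally, Theorem~\ref{thm:char} explains why the running time of Algorithm~\ref{algo} can exceed its number of look-ups. Let $M$ consist of $L$ paths of $j$ edges each that start at a common vertex $r$, so that $n=jL+1$. There are at least $(L!)^j$ orders of $X$ that begin with $r$ and have connected prefixes. Each order defines a caterpillar tree whose splits satisfy Theorem~\ref{thm:char}$(iii)$, and at most two orders define the same caterpillar. Thus $2^{\Omega(n\log L)}$ binary topologies have $M$ as an MST. Any algorithm whose output is determined by tests with a bounded number of outcomes, such as comparisons or quartet tests, needs $\Omega(n\log L)$ tests on this $M$. For binary trees, the running time of Algorithm~\ref{algo} is therefore optimal in this model as a function of $n$ and $L$.

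\end{document}
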